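# A Sharp Threshold for Stable Solutions of Multifacility Minimax Location Problems with Mixed Gauges

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study unconstrained multifacility minimax location problems in $\mathbb R^d$ whose gauges come from a fixed finite family $\mathcal C$ of convex bodies. A location rule assigns positions of the new facilities to the positions of the $t$ existing ones. Its velocity is its Lipschitz constant with respect to the largest displacement. We determine the order of the velocity needed to stay within a fixed factor $\alpha>1$ of the optimum, in the worst case over problems with any number of new facilities. There is a constant $\lambda(\mathcal C)$ such that bounded velocity suffices for $\alpha\ge\lambda(\mathcal C)$, while velocity $\Theta(\sqrt t)$ is necessary and sufficient for $1<\alpha<\lambda(\mathcal C)$. If one norm measures both distances and displacements, this threshold is its projection constant, and so is the least velocity that suffices for all $t$ above the threshold. In the Euclidean plane both equal $4/\pi$. The same constant limits the reduction of the conjugate dual problem to few dual vectors.

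**Key words:** Minimax Location Problems, Gauges, Conjugate Duality, Lipschitz Stability, Projection Constants, Lifts of Graphs.

## 1 Introduction

In a multifacility minimax location problem, $m$ new facilities are linked to each other and to $t$ existing facilities, and the longest weighted link is to be made as short as possible. A typical application is the placement of relay stations between given terminals. When the terminals move or their positions are corrected, one would like the relays to move by a comparable amount only.

Wanka and Wilfer [20] developed a conjugate duality theory for this problem with mixed gauges. They proved strong duality and reduced the dual problem to one vector per link. In the Euclidean case they bounded the dual vectors independently of $m$ and $t$, and showed by an example how to recover the optimal locations from a dual solution. The dual vectors describe how the optimal *value* reacts to the existing facilities. We ask whether the *locations* can be chosen with a similar size-independent stability, by recovery from the dual or by any other procedure, if a factor $\alpha$ in the objective value is conceded.

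For one new facility this question belongs to mobile facility location. The exact Euclidean center can move arbitrarily fast, and Bereg, Bhattacharya, Kirkpatrick and Segal [6] studied the resulting trade-off between velocity and quality. With equal weights in the plane, the centroid has velocity $1$ and ratio at most $2$, and the Steiner center of Durocher and Kirkpatrick [7] has velocity $4/\pi$ and ratio about $1.1153$, for every $t$.

For several new facilities and one norm, the problem is a Lipschitz extension problem on a graph. It is known that the projection constant is the worst ratio between the optimal value and the lower bound given by paths (see [12, 17]). That theorem does not restrict approximation of the optimal value itself, which is our benchmark. Continuous extension operators in Hilbert spaces were constructed in [10], and lower bounds on the Hamming sensitivity of discrete approximation algorithms were proved in [8]. We know of no earlier velocity lower bound that grows with the size of the problem when the dimension and the ratio $\alpha>1$ are fixed.

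We answer the question in finite dimension, without geometric constraints, for rules that depend only on the current positions. To a finite family $\mathcal C$ of possibly asymmetric gauges we attach a constant $\lambda(\mathcal C)$ that extends the projection constant. Ratio $\lambda(\mathcal C)$ is always attainable with bounded velocity. Every fixed smaller ratio requires velocity of order $\sqrt t$ on suitable problems with unit weights and very many new facilities, and this order suffices for every fixed ratio above $1$. In the Euclidean plane, ratio and velocity $4/\pi$ can be achieved together. Neither can be lowered for all problems, however large a constant one allows for the other. Both statements contrast with the single-facility rules above.

The construction also shows how far the number of dual vectors can be reduced. One vector repeated along a path certifies the optimal value up to the factor $\lambda(\mathcal C)$, whereas any smaller factor can require a number of non-zero vectors proportional to $m$.

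After the preliminaries we construct the rules in Section 3 and prove the lower bounds in Section 4. Section 5 treats norms and closes with an example of mixed gauges.

## 2 Preliminaries

### 2.1 Elements of convex geometry

Let $X=\mathbb R^d$ carry a norm $\|\cdot\|$ with unit ball $B$. For a tuple of points we put $\|p\|_\infty=\max_i\|p_i\|$. Let $\mathcal K$ be the family of non-empty compact convex subsets of $X$, with Hausdorff distance $d_H$. The support function of $K\in\mathcal K$ is $\sigma_K$.

Throughout, $\mathcal C\subseteq\mathcal K$ is a non-empty finite family of sets containing $0$ in their interiors. The gauge of $C\in\mathcal C$ is $\gamma_C(x)=\inf\{s>0:x\in sC\}$. We fix one member $C_0\in\mathcal C$ and a number $\kappa\ge1$ with $\kappa^{-1}B\subseteq C\subseteq\kappa B$ for all $C\in\mathcal C$.

**Definition 2.1.** The constant $\lambda(\mathcal C)$ is the infimum of all $\alpha>0$ for which there are finitely many $u_\nu\in X^*$ and $b_\nu\in X$ such that

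$$\sum_\nu\langle u_\nu,x\rangle b_\nu=x\quad(x\in X),\qquad \sum_\nu\langle u_\nu,c_\nu\rangle b_\nu\in\alpha C\quad(C\in\mathcal C,\ \text{all } c_\nu\in C).\tag{1}$$

**Remark 2.1.** Clearly $1\le\lambda(\mathcal C)<\infty$. For $\mathcal C=\{B\}$, condition (1) describes a factorization of the identity through some $\ell_\infty^n$. Hence $\lambda(B):=\lambda(\{B\})$ is the absolute projection constant of $X$. For the Euclidean plane it equals $4/\pi$ (see [9, 17]).

We use two classical facts.

- Every smooth function on the Euclidean unit sphere is a difference of two support functions [18, Section 1.7].
- Every commutative semigroup has an invariant mean, that is, a positive, normalized, translation invariant linear functional on its bounded real functions [5, Appendix C].

We apply means coordinatewise to bounded $X$-valued functions. The mean then lies in every closed convex set containing the values of the function.

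### 2.2 The location problem, its dual and location rules

A *network* consists of a set $J$ of $m\ge1$ new facilities, a set $I$ of $t\ge1$ existing facilities, and links $e=jk$ with $j\in J$ and $k\in (J\cup I)\setminus\{j\}$. Each link has a weight $w_e>0$ and a set $C_e\in\mathcal C$. Paths may use links in either direction. We assume that every new facility is joined by a path to an existing one.

For $p\in X^I$ the location problem is

$$v(p)=\min\{f(x):x\in X^{J\cup I},\ x|_I=p\},\qquad f(x)=\max_{e=jk}w_e\gamma_{C_e}(x_j-x_k).$$

The reduced dual problem of [20] is to maximize $-\sum_{e=ji,\,i\in I}\langle z_e,p_i\rangle$ subject to

$$\sum_e\frac{\sigma_{C_e}(z_e)}{w_e}\le1,\qquad \sum_{e\text{ leaving }j}z_e=\sum_{e\text{ entering }j}z_e\quad(j\in J).$$

If $z\ne0$ is feasible and $x|_I=p$, the dual objective value equals

$$\sum_{e=jk}\langle z_e,x_j-x_k\rangle\le\max_{e=jk:\ z_e\ne0}w_e\gamma_{C_e}(x_j-x_k).\tag{2}$$

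A *path solution* is a feasible $z$ of the following form. Along a path between two existing facilities it equals one vector $u$ on the forward links and $-u$ on the backward links, and it vanishes elsewhere. Let $v_1(p)$ be the supremum of $0$ and the objective values of all path solutions. Then $v_1(p)\le v(p)$.

**Definition 2.2.** A *location rule* for a network is a map $F:X^I\to X^{J\cup I}$ with $F(p)|_I=p$. It has *ratio* $\alpha$ and *velocity* $L$ if, for all $p,p'$,

$$f(F(p))\le\alpha v(p),\qquad \|F(p)-F(p')\|_\infty\le L\|p-p'\|_\infty .$$

We denote by $L_{\mathcal C}(\alpha,t)$ the infimum of all $L$ such that every network with at most $t$ existing facilities has a rule of ratio $\alpha$ and velocity $L$.

A rule may depend arbitrarily on the network. Requiring the points $p_i$ to be distinct, as in [20], changes nothing, because a rule of finite velocity extends by continuity.

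### 2.3 Lifts of graphs

Our graphs are finite, oriented and loopless. Degrees, paths, cycles and distances ignore the orientation. The girth is the length of a shortest cycle, where two parallel edges form a cycle of length two.

An *$n$-lift* of $G$ replaces every vertex by $n$ copies and every edge by a perfect matching, oriented like that edge, between the copies of its ends. Lifting preserves degrees and does not decrease the girth. A lift of a lift is again a lift.

**Lemma 2.1.** *For every graph $G$ there is $c>0$ such that $G$ has $n$-lifts of girth at least $c\log n$ for arbitrarily large $n$.*

*Proof.* We use the argument of Margulis [13]. Choose matrices $A_e\in SL_2(\mathbb Z)$, one per edge, that freely generate a free group. For a prime $q$, lift $e=aa'$ to the edges from $(a,A)$ to $(a',AA_e)$, where $A\in SL_2(\mathbb Z_q)$. Then $n\le q^3$. A cycle of length $\ell$ gives a non-trivial reduced word congruent to the identity modulo $q$. Its entries are at most exponential in $\ell$, so $\ell$ is at least a constant multiple of $\log q$. $\square$

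We also need the Lovász local lemma [1]. Suppose that finitely many events, each of probability at most $\pi$, are determined by independent random variables, and that each shares variables with at most $k$ others. If $\mathrm e\pi(k+1)\le1$, then with positive probability none of them occurs.

## 3 Location rules for problems with mixed gauges

The first rule combines scalar extensions, as in the classical proof that projection constants bound extension constants [17]. The scalar step is an asymmetric version of the slope-balancing extension (see [14]).

**Theorem 3.1.** (bounded velocity) *Every network has a rule $F$ of velocity $\kappa^2\lambda(\mathcal C)$ with*

$$f(F(p))\le\lambda(\mathcal C)\,v_1(p)\le\lambda(\mathcal C)\,v(p).$$

*If $B\in\mathcal C$, the rule has velocity $\lambda(\mathcal C)$.*

*Proof.* We may treat each component of the network separately, so assume that it is connected. Fix $u\ne0$. Give a link $e$ the length $\sigma_{C_e}(u)/w_e$ when traversed forwards and $\sigma_{C_e}(-u)/w_e$ when traversed backwards. Let $\rho_u(j,k)$ be the least length of a path from $j$ to $k$. The definition of $v_1$ gives

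$$\langle u,p_i-p_{i'}\rangle\le v_1(p)\rho_u(i,i')\qquad(i,i'\in I).\tag{3}$$

For $j\in J$ and $s\ge0$ put

$$g_j^-(s)=\max_{i\in I}\{\langle u,p_i\rangle-s\rho_u(i,j)\},\qquad g_j^+(s)=\min_{i\in I}\{\langle u,p_i\rangle+s\rho_u(j,i)\}.$$

These functions are continuous. The first decreases strictly and the second increases strictly. We have $g_j^-\ge g_j^+$ at $s=0$, and $g_j^-\le g_j^+$ at $s=v_1(p)$ by (3). So they meet at a unique $s_j\le v_1(p)$. Call the common value $g_j=g_j^u(p)$, and put $g_i=\langle u,p_i\rangle$ for $i\in I$.

We claim that

$$g_j-g_k\le v_1(p)\rho_u(j,k)\qquad(j,k\in J\cup I).\tag{4}$$

If $j$ or $k$ lies in $I$, this follows from the definitions and (3). Otherwise the triangle inequality gives $g_j^\pm(s)\le g_k^\pm(s)+s\rho_u(j,k)$. For $s_j\le s_k$ we obtain $g_j\le g_j^+(s_k)\le g_k+s_k\rho_u(j,k)$. For $s_j\ge s_k$ we obtain $g_k\ge g_k^-(s_j)\ge g_j-s_j\rho_u(j,k)$. This proves (4).

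Next let $p'$ have meeting point $s_j'$, where $s_j\le s'_j$ by symmetry. Then $g_j$ lies between $g_j^-(s_j')$ and $g_j^+(s_j')$. Replacing $p$ by $p'$ turns both of these numbers into $g_j^u(p')$. Hence

$$|g_j^u(p)-g_j^u(p')|\le\max_i|\langle u,p_i-p_i'\rangle|.\tag{5}$$

Take a system (1) with all $u_\nu\neq0$ and define $F(p)_j=\sum_\nu g_j^{u_\nu}(p)b_\nu$. Then $F(p)|_I=p$. For a link $e=jk$, inequality (4) in both directions shows that

$$w_e\big(g_j^{u_\nu}-g_k^{u_\nu}\big)=v_1(p)\langle u_\nu,c_\nu\rangle\quad\text{for some }c_\nu\in C_e.$$

Thus $f(F(p))\le\alpha v_1(p)$. By (5),

$$F(p)_j-F(p')_j=\|p-p'\|_\infty\sum_\nu\langle u_\nu,c_\nu'\rangle b_\nu\quad\text{for some }c_\nu'\in B.$$

The sum lies in $\kappa\alpha C_0\subseteq\kappa^2\alpha B$, and in $\alpha B$ if $B\in\mathcal C$. Finally let $\alpha\downarrow\lambda(\mathcal C)$. Since $F(0)=0$, the Arzelà–Ascoli theorem provides a limit rule. $\square$

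For ratios close to $1$ we average exact solutions of randomly perturbed problems. Each new facility uses a range of noise levels adapted to its distance from the existing facilities.

**Theorem 3.2.** (ratios close to one) *There is $c$, depending only on $X$ and $\mathcal C$, such that for all $\alpha>1$ and $t\ge1$,*

$$L_{\mathcal C}(\alpha,t)\le c\,\mathrm e^{c/(\alpha-1)}\sqrt t .$$

*Proof.* Let $r_j$ be the distance from $j$ to $I$ when each link has length $1/w_e$ in both directions, and let $i(j)\in I$ attain it. For every $x$,

$$\|x_j-x_{i(j)}\|\le\kappa r_jf(x).\tag{6}$$

For $r>0$ consider the following analogue of Peetre's $K$-functional:

$$E_r(p)=\min_x\{\|x|_I-p\|_\infty+rf(x)\}.$$

It is $1$-Lipschitz in $p$, continuous in $r$, and at most $rv(p)$.

For $s>0$ and $q\in X^I$, let $S(s,q)$ be the point of least Euclidean norm among the minimizers of $f$ on $\{x:\|x|_I-q\|_\infty\le s\}$. All these minima exist by (6). The map $S$ is Borel, since it is the pointwise limit of the continuous minimizers of $f+|\cdot|^2/n$.

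Choose $0<a\le1$ with $[-a,a]^d\subseteq B$. Let $\zeta=(\zeta_0,\zeta')\in\mathbb R\times X^I$ have $1+dt$ independent real coordinates, each with the $C^1$ density $g(z)=a^{-1}\cos^2(\pi z/(2a))$ supported on $[-a,a]$. If $\tau=E_r(p)>0$, put

$$Y=S\big(\tau(3+\zeta_0),\,p+\tau\zeta'\big),\qquad y^r(p)=\mathbb E\,Y.$$

A minimizer defining $E_r(p)$ is feasible in the problem defining $Y$, and $\|Y|_I-p\|_\infty\le5\tau$. Together with (6) this gives

$$f(Y)\le\tau/r\le v(p),\qquad \|Y_j-p_{i(j)}\|\le(5+\kappa r_j/r)\tau.\tag{7}$$

By convexity, $y^r(p)$ also satisfies (7). If $\tau=0$, let $y^r(p)$ be the extension of $p$ with $f=0$. It satisfies (7) as well.

*The Lipschitz constant of $y_j^r$.* Write $A=5+\kappa r_j/r$, $\eta=\|p-p'\|_\infty$ and $\tau'=E_r(p')$. We may assume $\tau\le\tau'\le\tau+\eta$. If $\tau\le\eta$, then (7) gives $\|y_j^r(p)-y_j^r(p')\|\le(3A+1)\eta$.

Let $\tau>\eta$. The argument of $S$ has density $\prod_l\tau^{-1}g((z_l-\mu_l)/\tau)$, where $\mu=(3\tau,p)$. Interpolate the parameters $(\tau,\mu)$ linearly between those for $p$ and those for $p'$. The logarithmic derivative of the density along this interpolation is

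$$-\frac1\tau\sum_l\Big(\dot\tau+(\dot\mu_l+\dot\tau\zeta_l)\frac{g'(\zeta_l)}{g(\zeta_l)}\Big).$$

The summands are independent. They have mean zero because $\int g'=0$ and $\int zg'(z)\,dz=-1$. They have variance $O(\eta^2)$ because $g'^2/g$ is bounded. By the Cauchy–Schwarz inequality, the two densities therefore have $L_1$-distance $O(\sqrt t\,\eta/\tau)$. On both supports, (7) gives $\|S_j-p_{i(j)}\|\le(2A+1)\tau$. Consequently $y_j^r$ is $O(A\sqrt t)$-Lipschitz.

*The rule.* Fix $\varepsilon>0$ and put $\vartheta=\mathrm e^{-1/\varepsilon}$. For $j\in J$ let $\pi_j$ be the probability measure $\varepsilon\,dr/r$ on $[\vartheta r_j,r_j]$. Define $F(p)|_I=p$ and

$$F(p)_j=\int y_j^r(p)\,d\pi_j(r).$$

This rule has velocity $O(\mathrm e^{1/\varepsilon}\sqrt t)$.

Consider a link $e$ and name its ends $j,k$ so that $r_k\le r_j$. Then $j\in J$ and $r_j-r_k\le1/w_e$. The configuration $\bar y=\int y^r(p)\,d\pi_j(r)$ satisfies $f(\bar y)\le v(p)$ and $\bar y_j=F(p)_j$. By (7),

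$$\|y_k^r(p)-p_{i(k)}\|\le(5r+\kappa r_k)v(p).$$

If $k\in I$, it follows that $\|\bar y_k-F(p)_k\|\le5\varepsilon r_jv(p)$. If $k\in J$, then $|\pi_j-\pi_k|$ is at most $\varepsilon\,dr/r$ and is supported on $[\vartheta r_k,\vartheta r_j]\cup[r_k,r_j]$. Hence

$$\|\bar y_k-F(p)_k\|\le\varepsilon v(p)\big(10(r_j-r_k)+2\kappa r_k\log(r_j/r_k)\big).$$

In both cases the error is at most $(10+2\kappa)\varepsilon v(p)/w_e$. So $F$ has ratio $1+\kappa(10+2\kappa)\varepsilon$, and we choose $\varepsilon$ to make this equal to $\alpha$. $\square$

## 4 Lower bounds for problems with mixed gauges

We first construct a problem that has cheap solutions on all its subforests but no cheap global solution. A rule of small velocity will then allow us to glue local solutions into a global one.

**Definition 4.1.** A *template* is a graph $G$ with a set $C_e\in\mathcal C$ for every edge and a set $K_a\in\mathcal K$ for every vertex, such that

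$$K_a\subseteq K_{a'}+C_e,\qquad K_{a'}\subseteq K_a-C_e\qquad(e=aa').\tag{8}$$

A vertex is *pinned* if $K_a$ is a single point $o_a$. We require a pinned vertex in every component. The *cost* of $y\in X^{V(G)}$ is the maximum of the numbers $\gamma_{C_e}(y_a-y_{a'})$ for the edges $e=aa'$ and $\gamma_{C_0}(y_a-o_a)$ for the pinned vertices. The template is a *$\beta$-obstruction* if every $y$ has cost greater than $\beta$.

A lift of a template inherits its sets and is again a template. A lift of a $\beta$-obstruction is a $\beta$-obstruction, since averaging over the copies of each vertex does not increase the cost. We write $\Gamma$ for the largest norm of a point in $\bigcup_aK_a$. Lifting does not change $\Gamma$.

The next proof uses linearization by invariant means, a method from the theory of non-linear projections [5, 12]. For selections of convex sets see [15, 16].

**Lemma 4.1.** *For every $0<\beta<\lambda(\mathcal C)$ there is a $\beta$-obstruction.*

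*Proof.* Write $K\to_CK'$ if $K\subseteq K'+C$ and $K'\subseteq K-C$. Consider the following system for a map $s:\mathcal K\to X$:

$$s(K)-s(K')\in\beta C\quad(C\in\mathcal C,\ K\to_CK'),\tag{9}$$

$$s(\{x\})-x\in\beta C_0\quad(x\in X).\tag{10}$$

An unsolvable finite subsystem gives a $\beta$-obstruction after deleting loops and components without pinned vertices. So suppose that every finite subsystem is solvable.

If $d_H(K,K')\le1/\kappa$, then $K\to_CK'$. Applying (9) to a finite chain of Minkowski convex combinations of arbitrary $K$ and $K'$ yields

$$\|s(K)-s(K')\|\le\kappa\beta\big(\kappa d_H(K,K')+1\big).\tag{11}$$

Together with (10), this shows that finitely many constraints confine each $s(K)$ to a compact ball. By Tychonoff's theorem the whole system has a solution $s$.

Take invariant means on $(X,+)$ and $(\mathcal K,+)$ and put

$$s_1(K)=\operatorname*{mean}_{x\in X}\big(s(K+x)-x\big),\qquad s_2(K)=\operatorname*{mean}_{A\in\mathcal K}\big(s_1(K+A)-s_1(A)\big).$$

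The first averaged function is bounded by (10) and (11). The map $s_1$ satisfies (9), hence (11), so the second averaged function is bounded too. Invariance gives $s_1(K+x)=s_1(K)+x$ and $s_2(K+K')=s_2(K)+s_2(K')$. Moreover, $s_2$ satisfies (9) and $s_2(\{x\})=x$.

We may therefore define an additive map on differences of support functions, restricted to the Euclidean unit sphere, by

$$P(\sigma_K-\sigma_{K'})=s_2(K)-s_2(K').$$

It satisfies $P(\langle\cdot,x\rangle)=x$, and (9) becomes

$$P(h)\in\beta C\quad\text{whenever}\quad-\sigma_C(-u)\le h(u)\le\sigma_C(u)\ \text{ for all }u.\tag{12}$$

In particular $P$ is bounded near $0$ for the supremum norm, so it is continuous and linear.

Let $\varepsilon>0$. Choose a finite smooth partition of unity $(\psi_\nu)$ on the sphere and points $u_\nu\in\operatorname{supp}\psi_\nu$. If the supports are small enough, (12) applies to $(1+\varepsilon)^{-1}\sum_\nu\langle u_\nu,c_\nu\rangle\psi_\nu$ for every $C\in\mathcal C$ and all $c_\nu\in C$. Thus

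$$\sum_\nu\langle u_\nu,c_\nu\rangle P(\psi_\nu)\in(1+\varepsilon)\beta C.$$

As the supports shrink, the operator $Tx=\sum_\nu\langle u_\nu,x\rangle P(\psi_\nu)$ tends to the identity. We may hence assume that $T$ is invertible and $T^{-1}C\subseteq(1+\varepsilon)C$ for all $C\in\mathcal C$. Then $b_\nu=T^{-1}P(\psi_\nu)$ satisfies (1) with $\alpha=(1+\varepsilon)^2\beta$. For small $\varepsilon$ this contradicts $\beta<\lambda(\mathcal C)$. $\square$

Let $R\ge2$ be an integer. We call a non-empty graph *$R$-branching* if all its degrees are at least two and every path with $R$ edges has an inner vertex of degree at least three. Graphs without such subgraphs can be taken apart along long paths, a device also used for integrality gaps [3].

**Lemma 4.2.** *Let $U$ be a subgraph of a template.*

*(a) If $U$ is a forest, there are $y_a\in K_a$ with $\gamma_{C_e}(y_a-y_{a'})\le1$ for all edges $e=aa'$ of $U$.*

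*(b) If $U$ has no $R$-branching subgraph, the same holds with the bound $1+2\kappa\Gamma/R$.*

*Proof.* We use induction on the number of vertices. A vertex of degree at most one can be removed and then placed by (8). This proves (a).

In the remaining case of (b), there is a path $a_0,\dots,a_R$ whose inner vertices have degree two. Remove these inner vertices and place the rest. By (8), the point $y_{a_0}$ extends along the path to points $y_l'\in K_{a_l}$ with all edge gauges at most $1$. Likewise $y_{a_R}$ extends backwards to points $y_l''$. Put

$$y_{a_l}=(1-l/R)y_l'+(l/R)y_l''\in K_{a_l}.$$

The difference along an edge $e$ of the path is a convex combination of two elements of $C_e$ plus a vector of norm at most $2\Gamma/R$. $\square$

In the next two lemmas, $G$ is a fixed graph of girth greater than $R$. Its degrees are at most $\Delta$, where $\Delta\ge2$, and we put $\Lambda=\Delta^{R+1}$. Every ball of radius $R$ in a lift of $G$ has at most $\Lambda$ vertices. All constants may depend on $G$ and $R$. We begin with a first-moment estimate for random lifts in the model of [2].

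**Lemma 4.3.** *There are $\delta,c_0>0$ such that, for all large $n$, some $n$-lift $\Omega$ of $G$, with $N=n|V(G)|$ vertices, has the following property. If $W$ is an $R$-branching subgraph of any lift of $\Omega$, then every ball of radius $c_0\log N$ in $W$ projects onto more than $\delta N$ vertices of $\Omega$.*

*Proof.* Put $g=|V(G)|$ and $\varepsilon=1/(4\Lambda)$, and choose the matchings independently and uniformly. Let $\delta\le1/(4g)$. For $1\le s\le\delta N$ put $k=\lfloor(1+\varepsilon)s\rfloor+1$. Then $\max\{1,\varepsilon s\}\le k-s\le s$ and $k\le n/2$.

Any $k$ prescribed pairs are all edges with probability at most $(2/n)^k$. So the probability that some $s$ vertices span at least $k$ edges is at most

$$\binom Ns\binom{s^2}{k}\Big(\frac{2g}N\Big)^k\le A^s\Big(\frac sN\Big)^{k-s}\le\Big(\frac sN\Big)^{1/2}\big(A\delta^{\varepsilon/2}\big)^s,\qquad A=\mathrm e(2\mathrm eg)^2 .$$

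Choose $\delta$ with $A\delta^{\varepsilon/2}\le1/2$. The sum over $s$ is then $O(N^{-1/2})$. Hence, for large $n$, there is a lift $\Omega$ in which any $s\le\delta N$ vertices span at most $(1+\varepsilon)s$ edges.

Fix a vertex of $W$ and let $S_r$ be the projection of the ball of radius $r$ about it in $W$. Since the girth exceeds $R$, every vertex of $W$ starts a path with $R$ edges. It therefore lies within distance $R-1$ of a vertex of degree at least three.

Consider the subgraph of $\Omega$ induced by $S_{r+R}$. The projection is injective on the neighbors of each vertex. So in this subgraph all vertices of $S_r$ have degree at least two, and at least $|S_r|/\Lambda$ vertices have degree at least three. As long as $|S_{r+R}|\le\delta N$, summing the degrees gives

$$(2+4\varepsilon)|S_r|\le(2+2\varepsilon)|S_{r+R}|.$$

Thus $|S_r|$ grows geometrically until it exceeds $\delta N$. $\square$

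The main step is the following construction of cut-off functions. It draws on the non-amenability of graphs of large girth [21] and on the use of abelian covers in [4]. Properties (ii) and (v) together produce the exponent $1/2$.

**Lemma 4.4.** *There are $c_1,c_2>0$ such that, for all large $n$, there are a lift $H$ of $G$ and a function $\varphi:V(H)\times V(H)\to[0,1]$ with the following properties:*

*(i) $\varphi(j,j)\ge1-1/R$;*

*(ii) $|\varphi(j,k)-\varphi(j',k)|\le c_1/\sqrt n$ for adjacent $j,j'$;*

*(iii) $|\varphi(j,k)-\varphi(j,k')|\le2/R$ for adjacent $k,k'$;*

*(iv) for every $j$, the subgraph induced by $\{k:\varphi(j,k)>0\}$ has no $R$-branching subgraph;*

*(v) there are at most $c_2n$ different functions among the $\varphi(\cdot,k)$.*

*Proof.* Take $\Omega$, $N$ and $\delta$ from Lemma 4.3. Put

$$M=\lceil2\Lambda/\delta\rceil,\qquad Q=(8R+18)4^{M^2},\qquad h=\lfloor\eta\sqrt N\rfloor,\qquad q=Qh,$$

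where the constant $\eta>0$ satisfies $\Delta^{MQ^2\eta^2}\le\sqrt2$. For large $n$ we have $h\ge c_0\log N$. On $\mathbb Z_q$, let $|\cdot|$ denote the cyclic distance to $0$. By Lemma 2.1, $\Omega$ has a lift $\Omega'$ of girth greater than $\ell=Mq^2$.

*Labels on the edges.* We assign a vector $\xi_e\in\{0,1\}^{V(\Omega)}$ to every edge of $\Omega'$. For a path $P$, let $\xi(P)\in\mathbb Z_q^{V(\Omega)}$ be the sum of its labels, with signs given by the direction of traversal. We claim that the labels can be chosen so that every path with between $q^2$ and $\ell$ edges satisfies

$$\#\{\omega:|\xi(P)_\omega|\le2(R+2)h\}\le N/M^2.\tag{13}$$

Choose all bits independently and uniformly. The coordinates of $\xi(P)$ are then independent. Before reduction modulo $q$, each is a shifted binomial variable with at least $q^2$ trials. Its distribution is unimodal, with all probabilities at most $1/q$.

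For a unimodal distribution, a residue class modulo $q$ has probability at most $1/q$ plus the largest single probability. Indeed, set aside the most likely point of the class. Every other point is the least likely point in the block of $q$ integers that starts at it and runs towards the point set aside, and these blocks are disjoint.

At most $(4R+9)h$ residues are counted in (13). Thus a given coordinate is counted with probability at most $(8R+18)/Q=4^{-M^2}$. A union bound over sets of coordinates shows that (13) fails with probability at most $2^N4^{-N}=2^{-N}$. Each path under consideration shares an edge with at most $\ell^3\Delta^\ell\le\ell^32^{N/2}$ others, and $\ell=O(N)$. For large $n$, the local lemma proves the claim.

*The lift and the function.* Let $H$ have the vertex set $V(\Omega')\times\mathbb Z_q^{V(\Omega)}$. For each edge $e=aa'$ of $\Omega'$ and each $\theta$, join $(a,\theta)$ to $(a',\theta+\xi_e)$. For a vertex $k$ of $H$, write $\theta(k)$ for its second component and $\omega(k)$ for its projection to $\Omega$. Along an edge, every coordinate of $\theta$ changes by at most $1$.

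For $z\in\mathbb Z_q$, let $[z]$ be its representative in $\{0,\dots,q-1\}$ rounded down to a multiple of $h$. Then $|z-[z]|<h$, and $|z-z'|\le1$ implies $|[z]-[z']|\le h$. Define

$$\varphi(j,k)=\max\Big\{0,\ 1-\frac1R\min_{\omega\in V(\Omega)}\Big(\operatorname{dist}_\Omega(\omega,\omega(k))+\frac{|\theta_\omega(j)-[\theta_\omega(k)]|}{h}\Big)\Big\}.$$

The choice $\omega=\omega(j)$ gives (i). Moving $j$ along an edge changes $\varphi$ by at most $1/(Rh)$, which gives (ii). Moving $k$ along an edge changes each of the two summands by at most $1$, which gives (iii). The function $\varphi(\cdot,k)$ is determined by $\omega(k)$ and the values $[\theta_\omega(k)]$ for $\omega$ within distance $R$ of $\omega(k)$. There are at most $NQ^\Lambda$ possibilities, which gives (v).

*Proof of (iv).* Suppose that $\varphi(j,\cdot)>0$ on an $R$-branching subgraph $W$. For $k\in W$ put

$$A(k)=\{\omega:|\theta_\omega(j)-\theta_\omega(k)|\le(R+2)h\}.$$

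Let $k'$ lie within distance $h$ of $k$ in $W$. Since $\varphi(j,k')>0$, some $\omega$ within distance $R$ of $\omega(k')$ satisfies $|\theta_\omega(j)-[\theta_\omega(k')]|<Rh$. This $\omega$ belongs to $A(k)$. By Lemma 4.3 there are more than $\delta N$ different vertices $\omega(k')$. Therefore

$$|A(k)|\ge\delta N/\Lambda\ge2N/M.$$

As $W$ has minimum degree at least two, it contains a non-backtracking walk of length $(M-1)q^2$. Let $k_1,\dots,k_M$ be its vertices at intervals of $q^2$ steps. By the girth condition, the walk projects to a path in $\Omega'$. For $\mu<\nu$, the difference $\theta(k_\nu)-\theta(k_\mu)$ is thus $\xi(P)$ for a path covered by (13). Hence $|A(k_\mu)\cap A(k_\nu)|\le N/M^2$. We arrive at the contradiction

$$N\ge\Big|\bigcup_\nu A(k_\nu)\Big|\ge2N-\binom M2\frac N{M^2}>N.\qquad\square$$

**Theorem 4.1.** (ratios below the threshold) *Let $1\le\alpha<\lambda(\mathcal C)$. There is $c>0$ such that, for all large $t$, some network with at most $t$ existing facilities has no rule of ratio $\alpha$ and velocity less than $c\sqrt t$. All its weights equal $1$, and the number of links at each new facility is bounded independently of $t$.*

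*Proof.* Choose $\beta\in(\alpha,\lambda(\mathcal C))$ and a $\beta$-obstruction $G$. Fix $R\ge2$ with

$$\alpha(1+4\kappa\Gamma/R)+\kappa\Gamma/R\le(\alpha+\beta)/2.\tag{14}$$

After lifting, we may assume that $G$ has girth greater than $R$. Take $H$ and $\varphi$ from Lemma 4.4 with $n=\lfloor t/(c_2|V(G)|)\rfloor$.

The new facilities are the vertices of $H$, and its edges are links with the inherited gauges. We introduce one existing facility for each distinct pair $(o_k,\varphi(\cdot,k))$ with $k$ pinned. Each pinned $k$ is linked to the facility of its pair with the gauge of $C_0$. All weights are $1$. By (v) there are at most $t$ existing facilities.

For $j\in V(H)$, let $p^j$ place the facility of the pair $(o_k,\varphi(\cdot,k))$ at $\varphi(j,k)o_k$. By (ii),

$$\|p^j-p^{j'}\|_\infty\le c_1\Gamma/\sqrt n\qquad\text{for adjacent }j,j'.\tag{15}$$

Fix $j$. By (iv), Lemma 4.2(b) provides points $y_k\in K_k$ on the subgraph where $\varphi(j,k)>0$. Choose $y_k\in K_k$ arbitrarily elsewhere, and put $x_k=\varphi(j,k)y_k$. All links to existing facilities then have length zero. For an edge $kk'$, property (iii) shows that $x_k-x_{k'}$ differs from

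$$\min\{\varphi(j,k),\varphi(j,k')\}\,(y_k-y_{k'})$$

by a vector of norm at most $2\Gamma/R$. Consequently

$$v(p^j)\le1+4\kappa\Gamma/R.\tag{16}$$

Let $F$ have ratio $\alpha$ and velocity $L$, and put $\bar x_j=F(p^j)_j$. For an edge $e=jk$, (15) and (16) give

$$\begin{aligned}\gamma_{C_e}(\bar x_j-\bar x_k)&\le\gamma_{C_e}\big(F(p^j)_j-F(p^j)_k\big)+\kappa\|F(p^j)_k-F(p^k)_k\|\\&\le\alpha(1+4\kappa\Gamma/R)+\kappa c_1\Gamma L/\sqrt n .\end{aligned}$$

For a pinned vertex $j$, (16) and (i) give

$$\gamma_{C_0}(\bar x_j-o_j)\le\alpha(1+4\kappa\Gamma/R)+\kappa\Gamma/R.$$

But $H$ is a $\beta$-obstruction, so $\bar x$ has cost greater than $\beta$. In view of (14), this forces $\kappa c_1\Gamma L/\sqrt n>(\beta-\alpha)/2$. Since $n$ is of order $t$, the theorem follows. $\square$

Exchanging the roles of links and displacements bounds the velocity from below for every finite ratio.

**Theorem 4.2.** (least velocity) *Let $\alpha\ge1$ and $0<L<\lambda(B)$. Some network using only the gauge of $C_0$ has no rule of ratio $\alpha$ and velocity $L$.*

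*Proof.* Choose $\beta\in(L,\lambda(B))$ and a $\beta$-obstruction for the family $\{B\}$. Let $r$ be a large integer and $H$ a lift of girth greater than $2r+1$. Put

$$\varphi(j,k)=\max\{0,\ 1-\operatorname{dist}_H(j,k)/r\}.\tag{17}$$

The ball of radius $r$ about a vertex $k$ induces a tree. By Lemma 4.2(a), we can choose $y_j^k\in K_j$ for all $j$ so that $\|y_j^k-y_{j'}^k\|\le1$ on the edges of this ball.

The new facilities are the vertices of $H$, and its edges are links of weight $1$. Every vertex $k$ is also linked to its own existing facility $\hat k$ with weight $r^{-1/2}$. All links use $C_0$. Define $p^j_{\hat k}=\varphi(j,k)y_j^k$. For adjacent $j,j'$ we have $\|p^j-p^{j'}\|_\infty\le1+\Gamma/r$.

Placing all new facilities at $0$ shows that $v(p^j)\le\kappa\Gamma r^{-1/2}$. If $j$ is pinned, then $p^j_{\hat k}=\varphi(j,k)o_j$. In this case, placing each $k$ at $p^j_{\hat k}$ shows that $v(p^j)\le\kappa\Gamma/r$.

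Suppose that $F$ has ratio $\alpha$ and velocity $L$, and put $\bar x_j=F(p^j)_j$. For edges $jk$ and for pinned vertices $j$, respectively, we obtain

$$\|\bar x_j-\bar x_k\|\le\alpha\kappa^2\Gamma r^{-1/2}+L(1+\Gamma/r),\qquad \|\bar x_j-o_j\|\le\alpha\kappa^2\Gamma r^{-1/2}.$$

For large $r$ both bounds are below $\beta$, a contradiction. $\square$

Theorems 3.1, 3.2, 4.1 and 4.2 combine into our main result.

**Theorem 4.3.** (threshold) *Fix $X$, $\mathcal C$ and $\alpha>1$.*

*(a) If $\alpha<\lambda(\mathcal C)$, then $L_{\mathcal C}(\alpha,t)=\Theta(\sqrt t)$ as $t\to\infty$.*

*(b) If $\alpha\ge\lambda(\mathcal C)$, then $\lambda(B)\le\sup_tL_{\mathcal C}(\alpha,t)\le\kappa^2\lambda(\mathcal C)$.*

**Remark 4.1.** The networks of Theorem 4.1 have far more new than existing facilities. A bound in terms of $m$ follows by using (17) in its proof, on a lift of girth greater than $2r+1$. For $r\ge R$, this function satisfies (i), (iii) and (iv), and it satisfies (ii) with the bound $1/r$. With Lemma 2.1 we obtain, for each $1\le\alpha<\lambda(\mathcal C)$, arbitrarily large networks with $t\le m$ that require velocity $\Omega(\log m)$. We do not determine the optimal order in $m$.

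The obstructions also limit any further reduction of the dual problem.

**Corollary 4.1.** *(a) Every network satisfies $v_1(p)\ge v(p)/\lambda(\mathcal C)$ for all $p$.*

*(b) Let $1\le\alpha<\lambda(\mathcal C)$. There are $\delta'>0$ and problems with arbitrarily large $m$ in which every dual feasible point with at most $\delta'm$ non-zero vectors has objective value less than $v(p)/\alpha$.*

*Proof.* Part (a) follows from Theorem 3.1.

For (b), choose $\beta\in(\alpha,\lambda(\mathcal C))$, a $\beta$-obstruction $G$, and $R\ge 2$ with $1+2\kappa\Gamma/R\le\beta/\alpha$. Lift $G$ to girth greater than $R$ and take $\Omega$ from Lemma 4.3. Use its vertices as new facilities and its edges as links. Link each pinned $j$, with the gauge of $C_0$, to an existing facility at $o_j$. With unit weights we have $v(p)>\beta$.

Let $z$ be dual feasible with at most $\delta m/2$ non-zero vectors. The edges of $\Omega$ carrying these vectors cover at most $\delta m$ vertices. By Lemma 4.3 they contain no $R$-branching subgraph. Place their ends by Lemma 4.2(b), and every other $j$ anywhere in $K_j$. By (2), the objective value of $z$ is at most $\beta/\alpha$. $\square$

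## 5 Location problems in normed and Euclidean spaces

When one norm measures both the links and the displacements, Theorems 3.1, 4.1 and 4.2 determine the whole trade-off.

**Corollary 5.1.** *Let $\mathcal C=\{B\}$, $\alpha\ge1$ and $L>0$. Every network has a rule of ratio $\alpha$ and velocity $L$ if and only if*

$$\alpha\ge\lambda(B)\quad\text{and}\quad L\ge\lambda(B).$$

In the Euclidean plane, ratio $4/\pi\approx1.2732$ is therefore attainable with velocity $4/\pi$, while ratio $1.27$ requires worst-case velocity of order $\sqrt t$.

Mixing gauges can create a threshold even when none of them has one on its own.

**Example 5.1.** Let $B_1$ and $B_\infty$ be the unit balls of the rectilinear norm and the maximum norm in $\mathbb R^2$. Both are parallelograms, so $\lambda(B_1)=\lambda(B_\infty)=1$. By Theorem 3.1, networks using only one of these norms have exactly optimal rules of bounded velocity. We show that

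$$\lambda(\{B_1,B_\infty\})=3/2.$$

For the upper bound, let $u_1,\dots,u_4$ be the Euclidean unit vectors at the angles $0,\pi/4,\pi/2,3\pi/4$, and put $b_\nu=u_\nu/2$. The first condition in (1) holds. For $c_\nu\in B_\infty$, each coordinate of $\sum_\nu\langle u_\nu,c_\nu\rangle b_\nu$ has absolute value at most $3/2$. Rotation by $\pi/4$ gives the corresponding statement for $B_1$.

For the lower bound, take any system (1). Test the inclusion for $B_\infty$ with the functionals $(1,0)$ and $(0,1)$, and the inclusion for $B_1$ with $(1,1)$ and $(1,-1)$. This gives

$$\sum_\nu\|u_\nu\|_1\|b_\nu\|_1\le2\alpha,\qquad 2\sum_\nu\|u_\nu\|_\infty\|b_\nu\|_\infty\le2\alpha.$$

All $u,b\in\mathbb R^2$ satisfy

$$\|u\|_1\|b\|_1+2\|u\|_\infty\|b\|_\infty\ge3|\langle u,b\rangle|.$$

Indeed, by homogeneity and rearrangement it suffices to take $u=(1,s)$ and $b=(1,s')$ with $s,s'\in[0,1]$, where the inequality reads $s+s'\ge2ss'$. Taking traces in (1) gives $\sum_\nu\langle u_\nu,b_\nu\rangle=2$. Hence $4\alpha\ge6$.

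Thus, when both norms occur, every fixed ratio $1<\alpha<3/2$ requires worst-case velocity $\Theta(\sqrt t)$.

**Geometrical interpretation.** A template assigns a region to each new facility. By (8), every point of a region can be joined to each neighboring region by a link of length at most one. On a tree these choices can be made one after another, while around cycles they may conflict. The positions $p^j$ switch on only a part of the template near $j$ that behaves like a tree. A slow rule must give almost the same answer for neighboring $j$, so its answers fit together into one placement of the whole template. Lemma 4.1 shows that such placements cannot always be made with a loss smaller than $\lambda(\mathcal C)$.
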